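# A Coin-Tossing Proof of the Lower Bound for Biased Noisy Gradient Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Prashanth, György and Szepesvári proved a minimax lower bound for convex optimization with gradient estimates whose bias can be traded against their variance. We give an elementary one-page proof. It uses two functions in any dimension, and an oracle that, with constant probability, reveals nothing during the whole run. One calculation covers both function classes and both oracle types, with constants at least as good as the original ones. No information-theoretic inequality or reduction between dimensions is needed. We also make explicit a condition that the original strongly convex bounds use tacitly, and show that they are false without some such condition.

## 1 Introduction

We study the minimization of a smooth convex function over a closed convex set $\mathcal K\subset\mathbb R^d$ from $n$ gradient estimates. With each query the algorithm names a tolerance $\delta$. The estimate it receives has bias at most $C_1\delta^p$ and variance at most $C_2\delta^{-q}$. Hu et al. (2016) introduced this model to describe the estimators used in bandit convex optimization (BCO).

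Their main theorem is a lower bound (their Theorem 2). Every algorithm has error $\Omega(n^{-p/(2p+q)})$ on smooth convex functions and $\Omega(n^{-2p/(2p+q)})$ on smooth strongly convex ones. They pair it with a standard analysis of mirror descent, which we do not revisit.

Their proof starts in one dimension, with smoothed absolute values and Gaussian oracles with clipped means. It uses Yao's principle, Pinsker's inequality and the chain rule for relative entropy, and it is repeated for strongly convex functions. Two direct-sum lemmas then lift the result to $d$ dimensions, and a further reduction handles the second oracle type.

In this paper we replace these steps with two observations.

- **The dimension matters only through the diameter.** The factor $\sqrt d$ in the bound is half the diagonal of the cube. Two functions tilted in opposite directions along a diameter of $\mathcal K$ already produce it.
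- **The oracle can stay silent.** It spends its bias on shrinking the tilt, and its variance on reporting the remaining tilt only when a rare coin comes up. If the coin never comes up, the algorithm sees exactly the same data for both functions.

Section 2 fixes the model, Section 3 states the results, and Section 4 specializes them to BCO. Section 5 credits the ideas we borrow. Section 6 contains the proof, and Section 7 concludes.

## 2 Problem Setup

*Notation:* The norm $\|\cdot\|$ is Euclidean, and $\mathcal K$ is closed and convex with nonempty interior. Put
$$r=\tfrac12\operatorname{diam}\mathcal K\in(0,\infty],\qquad D=\sup_{x,y\in\mathcal K}\tfrac12\|x-y\|^2=2r^2 .$$
The class $\mathcal F_{L,\mu}$ consists of the differentiable functions on $\mathcal K$ with
$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$
(Hu et al. also use a normalization with $\mu/4$ on the left. It enlarges the class, so our lower bounds apply to it too.)

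Fix $p,q,C_1,C_2>0$, and let $c_1(\delta)=C_1\delta^p$ and $c_2(\delta)=C_2\delta^{-q}$.

**Definition 1 (Hu et al., 2016).** An oracle for $f\in\mathcal F$ answers a query $(x,\delta)\in\mathcal K\times(0,1]$ with a random pair $(G,Y)\in\mathbb R^d\times\mathcal K$ such that $\|Y-x\|\le\delta$ and $\mathbb E\|G-\mathbb EG\|^2\le c_2(\delta)$. The oracle is

- of *type I* if $\|\mathbb EG-\nabla f(x)\|\le c_1(\delta)$;
- of *type II* if $\mathbb EG=\nabla\tilde f(x)$ for some $\tilde f\in\mathcal F$, which may depend on the query, with $\sup_{\mathcal K}|\tilde f-f|\le c_1(\delta)$.

An algorithm, possibly randomized, makes $n$ adaptive queries and outputs $\hat X_n\in\mathcal K$. For $T\in\{\mathrm I,\mathrm{II}\}$, the *minimax error* is
$$\Delta^T_n(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \sup_{\text{type-}T\text{ oracles for }f}\ \mathbb E\Big[f(\hat X_n)-\inf_{\mathcal K}f\Big].$$
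In the online problem, the function $f_t$ and its oracle may change with the round $t$. The *minimax regret* $R_n^T(\mathcal F)$ is defined in the same way from $\mathbb E\big[\sum_tf_t(Y_t)-\inf_{\mathcal K}\sum_tf_t\big]$.

## 3 Main Results

Define
$$a=\frac{2p}{2p+q},\qquad b=1-a=\frac q{2p+q},\qquad \rho_{\mathrm I}=C_1^{\,b}\Big(\frac{C_2}n\Big)^{a/2},\qquad\rho_{\mathrm{II}}=r^{-b}\rho_{\mathrm I},$$
and
$$K_3=\frac1{2\,b^b(1+a)^{1+a}},\qquad K_4=\frac{2^{2a-1}}{b^{2b}(1+2a)^{1+2a}},\qquad\kappa=\frac{2^a}{b^b(1+2a)^a}.$$
Here $K_3$ and $K_4$ are exactly the constants of Hu et al., since $1+a=\frac{4p+q}{2p+q}$ and $1+2a=\frac{6p+q}{2p+q}$.

**Theorem 1 (Lower bound).** *Let $n\ge1$ and $T\in\{\mathrm I,\mathrm{II}\}$. If $\mathcal K$ is bounded, then*
$$\Delta_n^T(\mathcal F_{L,0})\ge2K_3\,r\rho_T\qquad(L>0),\tag{1}$$
$$\Delta_n^T(\mathcal F_{L,1})\ge K_4\,\rho_T\min\{\rho_T,\ r/\kappa\}\qquad(L\ge1).\tag{2}$$
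*If $\mathcal K$ is unbounded, then $\Delta_n^T(\mathcal F_{L,0})=\infty$ for $L>0$, and $\Delta_n^{\mathrm I}(\mathcal F_{L,1})\ge K_4\rho_{\mathrm I}^2$ for $L\ge1$. All of these bounds also hold for $R_n^T/n$.*

When $[-1,1]^d\subset\mathcal K$, we have $d\le r^2\le D$. Substituting this, with $r\rho_{\mathrm{II}}=r^a\rho_{\mathrm I}$, gives the four original bounds.

**Corollary 1 (Theorem 2 of Hu et al., 2016).** *Let $[-1,1]^d\subset\mathcal K$. For every $L>0$,*
$$\Delta_n^{\mathrm I}(\mathcal F_{L,0})\ge2K_3\sqrt d\;C_1^{\frac q{2p+q}}C_2^{\frac p{2p+q}}n^{-\frac p{2p+q}},$$
$$\Delta_n^{\mathrm{II}}(\mathcal F_{L,0})\ge2K_3\,d^{\frac p{2p+q}}\,C_1^{\frac q{2p+q}}C_2^{\frac p{2p+q}}n^{-\frac p{2p+q}}.$$
*For $L\ge1$, provided $\kappa\rho_T\le r$ for the type $T$ in question,*
$$\Delta_n^{\mathrm I}(\mathcal F_{L,1})\ge K_4\,C_1^{\frac{2q}{2p+q}}C_2^{\frac{2p}{2p+q}}n^{-\frac{2p}{2p+q}},$$
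$$\Delta_n^{\mathrm{II}}(\mathcal F_{L,1})\ge K_4\,D^{-\frac q{2p+q}}C_1^{\frac{2q}{2p+q}}C_2^{\frac{2p}{2p+q}}n^{-\frac{2p}{2p+q}}.$$
*The same bounds hold for $R_n^T/n$.*

The last bound is trivial if $D=\infty$. The first two are twice the original bounds and do not need the original assumption $L\ge\frac12$.

**Remark 1 (The condition $\kappa\rho_T\le r$).** This condition holds for all large $n$, and for every $n$ if $\mathcal K$ is unbounded. Hu et al. do not state it, but their Section 8.2 uses it by taking the unconstrained minimizers of the hard quadratics to be feasible. With their parameters, these minimizers are $\kappa\rho_{\mathrm I}v/\sqrt d$ for $v\in\{\pm1\}^d$, and their feasibility implies $\kappa\rho_{\mathrm I}\le r$. For type II they replace $C_1$ by $C_1/\sqrt d$, and feasibility then implies $\kappa\rho_{\mathrm{II}}\le r$.

The next result, proved in Appendix A, shows that the condition cannot simply be dropped.

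**Proposition 1.** *For $\mathcal K=[-1,1]$ and either oracle type,*
$$\Delta_n^T(\mathcal F_{L,1})\le\Delta_n^T(\mathcal F_{L,0})\le2C_1+2\sqrt{C_2}+L/2 .$$

Fix $n$, take $C_1=\sqrt{C_2}=M$, and let $M\to\infty$. The error is $O(M)$, while $\rho_T^2=M^2n^{-a}$. So the strongly convex bounds are false if no condition is imposed. Inequality (2) covers this regime too, with the correct order in $M$.

## 4 Applications to Stochastic and Online BCO

The case $p=q=2$ is the tradeoff used in the usual analyses of smooth BCO. Here $2K_3=9\cdot5^{-5/3}>0.6$, so on any domain containing $[-1,1]^d$,
$$\Delta_n^{\mathrm I}(\mathcal F_{L,0})\ge0.6\sqrt d\,(C_1C_2)^{1/3}n^{-1/3},\qquad R_n^{\mathrm I}(\mathcal F_{L,0})\ge0.6\sqrt d\,(C_1C_2)^{1/3}n^{2/3}.$$
For type II, replace $\sqrt d$ by $d^{1/3}$. This recovers the conclusion of Hu et al. that these bias and variance guarantees alone cannot yield $\sqrt n$ regret.

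## 5 Related Work

From Hu et al. (2016) we keep the pair of tilted quadratics and the idea of using the bias to move two mean gradients towards each other. Comparing just two environments is Le Cam's classical method. Y. Hu, Zhang, Chen and He (2020, Theorem 5) follow Hu et al. to obtain related bounds for a fixed bias level. We know of no earlier proof of Corollary 1 other than the information-theoretic one.

Hiding a signal in a rare event is also a known device. Devroye et al. (2016, Section 4.3) couple two scaled Bernoulli distributions to prove lower bounds for mean estimation. Arjevani et al. (2023) use Bernoulli gradient oracles in nonconvex optimization.

The closest construction is that of Ou and Wang (2026, Section 4.1), who themselves credit the mechanism to earlier work. For a lower bound on sampling with unbiased gradients, they reveal a linear tilt only when a coin comes up, and they couple the two runs. Our oracle is of the same form, with the tilt shrunk according to $\delta$. Paing and Jacot (2026, Theorem 7) tilt in a single direction and add the two optimality gaps, in a model where deterministic accuracy has a price.

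Our contribution is to show that these ingredients give the entire theorem. The key choice is a coin whose probability does not depend on $\delta$. The event on which the algorithm learns nothing is then fixed in advance, however the tolerances are chosen.

## 6 Proof of the Lower Bounds

### 6.1 Proof of Theorem 1 for bounded $\mathcal K$

The problem is translation invariant. We may therefore assume that the diameter of $\mathcal K$ is attained at the points $\pm ru$, where $\|u\|=1$. Every $x\in\mathcal K$ satisfies $r\pm\langle u,x\rangle\le\|x\pm ru\|\le2r$, so $|\langle u,x\rangle|\le r$.

Let $\mu\in\{0,1\}$ according to the function class. Let $w=1$ for type I and $w=r$ for type II. For a parameter $\tau\in(0,1)$, set
$$\theta=\tau^2/n,\qquad\epsilon=\frac{\tau^a\rho_T}{a^ab^b}.$$
By the weighted AM–GM inequality, for every $\delta>0$,
$$\frac{c_1(\delta)}w+\sqrt{\theta c_2(\delta)}\ \ge\ \Big(\frac{c_1(\delta)}{bw}\Big)^b\Big(\frac{\sqrt{\theta c_2(\delta)}}a\Big)^a=\epsilon .\tag{3}$$
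The powers of $\delta$ cancel because $pb=qa/2$.

**Step 1: Two functions.** For $s\in\mathbb R$, let
$$f_s(x)=\tfrac\mu2\|x\|^2+s\langle u,x\rangle .$$
Every $f_s$ lies in $\mathcal F_{L,\mu}$. Our two objectives are $f_{\pm\epsilon}$, with optimality gaps $g_\pm=f_{\pm\epsilon}-\inf_{\mathcal K}f_{\pm\epsilon}\ge0$.

For $0\le z\le r$, the point $\mp zu$ is feasible, so $\inf_{\mathcal K}f_{\pm\epsilon}\le\frac\mu2z^2-\epsilon z$. Also $f_\epsilon+f_{-\epsilon}\ge0$. Hence, for every $x\in\mathcal K$,
$$\frac{g_+(x)+g_-(x)}2\ \ge\ H:=\max_{0\le z\le r}\Big(\epsilon z-\frac\mu2z^2\Big)\ge0.\tag{4}$$

**Step 2: Two oracles.** Given a query $(x,\delta)$, put $m=\min\{\epsilon,\sqrt{\theta c_2(\delta)}\}$ and toss a fresh coin $B\sim\mathrm{Bernoulli}(\theta)$. The oracle for $f_{\pm\epsilon}$ returns
$$G=\mu x\pm\frac{B}{\theta}\,m\,u,\qquad Y=x .$$
Its variance is $m^2(1-\theta)/\theta\le c_2(\delta)$, and its mean is $\nabla f_{\pm m}(x)$. By (3), $0\le\epsilon-m\le c_1(\delta)/w$. This gives the bias condition for each type:

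- For type I, $\|\mathbb EG-\nabla f_{\pm\epsilon}(x)\|=\epsilon-m\le c_1(\delta)$.
- For type II, take $\tilde f=f_{\pm m}$. Then $\sup_{\mathcal K}|\tilde f-f_{\pm\epsilon}|\le r(\epsilon-m)\le c_1(\delta)$.

**Step 3: Two runs.** Run any algorithm against both oracles, with the same internal randomness and the same coins $B_1,\dots,B_n$. Call the outputs $\hat X^+$ and $\hat X^-$.

With probability at least $1-n\theta=1-\tau^2\ge1-\tau$, all the coins are zero. Both oracles then answer each query $(x,\delta)$ with $(\mu x,x)$. By induction on the round, the two runs coincide, so $\hat X^+=\hat X^-$. Using (4) on this event and $g_\pm\ge0$ off it,
$$\max_\pm\mathbb E\,g_\pm(\hat X^\pm)\ \ge\ \mathbb E\,\frac{g_+(\hat X^+)+g_-(\hat X^-)}2\ \ge\ (1-\tau)H.\tag{5}$$
Thus $\Delta_n^T\ge(1-\tau)H$.

The second inequality in (5) also holds with the points $Y_t^\pm$ of round $t$ in place of $\hat X^\pm$. Summing over $t$ gives $R_n^T/n\ge(1-\tau)H$.

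**Step 4: The constants.** For $\mu=0$ we have $H=\epsilon r$. Taking $\tau=a/(1+a)$ gives
$$(1-\tau)H=\frac{r\rho_T}{b^b(1+a)^{1+a}}=2K_3\,r\rho_T ,$$
which is (1).

For $\mu=1$, the choice $z=\min\{\epsilon,r\}$ shows that $H\ge\frac12\epsilon\min\{\epsilon,r\}$. Taking $\tau=2a/(1+2a)$ gives $\epsilon=\kappa\rho_T$, so
$$(1-\tau)H\ge\frac{\kappa^2}{2(1+2a)}\,\rho_T\min\{\rho_T,r/\kappa\}=K_4\,\rho_T\min\{\rho_T,r/\kappa\},$$
which is (2). ∎

### 6.2 Proof of Theorem 1 for unbounded $\mathcal K$

For type I, Section 6.1 used only that $\mathcal K$ contains a segment of length $2r$. An unbounded convex set contains segments of every length, so (2) gives the bound $K_4\rho_{\mathrm I}^2$ for $\mathcal F_{L,1}$.

For $\mathcal F_{L,0}$, one of the linear functions $x\mapsto\pm x_i$ is unbounded below on $\mathcal K$. On that function, the error and the regret are infinite for any oracle. ∎

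Appendix B shows that this last conclusion holds even if objectives are required to attain their minimum.

## 7 Conclusions

The lower bound of Hu et al. follows from two tilted functions, a rare coin and the AM–GM inequality. The argument applies to every convex body and shows that the relevant geometric quantity is the diameter. It relies on the fact that the model constrains only the mean and variance of an estimate. For the narrower model in which the noise must be Gaussian, the coin is unavailable, and the relative entropy calculation of Hu et al. remains the natural tool.

## Appendix A: Proof of Proposition 1

The first inequality follows from the inclusion of the classes. For the second, query $(x,\delta)=(0,1)$ and output a minimizer $\hat X$ of $x\mapsto Gx$ over $[-1,1]$. Let $h=f$ for type I and $h=\tilde f$ for type II. Smoothness, convexity and $G(\hat X-x)\le0$ give, for all $x\in[-1,1]$,
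$$h(\hat X)-h(x)\le h'(0)(\hat X-x)+\tfrac L2\le2|G-h'(0)|+\tfrac L2 .$$
For type I, $\mathbb E|G-h'(0)|\le C_1+\sqrt{C_2}$. For type II, $\mathbb E|G-h'(0)|\le\sqrt{C_2}$, and replacing $h$ by $f$ on the left costs at most $2C_1$. ∎

## Appendix B: Unbounded Domains with Attained Minima

Let $\theta=1/(2n)$ and $\eta=\min\{L,\sqrt{\theta C_2}\}$. For $z_\pm\in\mathcal K$, define
$$h_\pm(x)=\eta\sqrt{1+\|x-z_\pm\|^2}.$$
These functions lie in $\mathcal F_{L,0}$, are minimized at $z_\pm$, and have gradients of norm at most $\eta$.

With $B\sim\mathrm{Bernoulli}(\theta)$, the answer $G=B\nabla h_\pm(x)/\theta$, $Y=x$ has no bias. Its variance is at most $\eta^2/\theta\le C_2\le c_2(\delta)$, so it defines an oracle of both types.

By the triangle inequality, the two optimality gaps sum to at least $\eta(\|z_+-z_-\|-2)$ at every point. All coins are zero with probability at least $\frac12$. As in Step 3, the error and the average regret are therefore at least $\eta(\|z_+-z_-\|-2)/4$. This can be made arbitrarily large when $\mathcal K$ is unbounded. ∎
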